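\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}

\title{Adaptive Risk Bounds in Isotonic Regression:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the sharp oracle inequality of Guntuboyina and Sen for the isotonic least squares estimator (LSE) under i.i.d.~errors with finite variance. We give a short proof from first principles, which shows that lengthening a constant block from $m-1$ to $m$ observations costs exactly $\sigma^2/m$. The proof needs no formula for the LSE, no maximal inequality and no fluctuation theory for random walks. It allows arbitrary misspecification, and it yields the optimal constant found by Soloff, Guntuboyina and Pitman. The same recursion also gives adaptive risk bounds under $\ell_p$-loss.
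\end{abstract}

\section{Introduction}\label{sec:intro}

In isotonic regression one observes
\[
Y=\theta^*+\eps,
\]
where $\theta^*\in\R^n$ is unknown and $\eps=(\eps_1,\dots,\eps_n)$ is a vector of errors, and one fits a nondecreasing sequence to $Y$. For $m\ge1$ let
\[
\I_m:=\{h\in\R^m: h_1\le\dots\le h_m\},
\]
and write $\I:=\I_n$. The {\it isotonic least squares estimator} (LSE) is
\[
\hat\theta:=\argmin_{\theta\in\I}\|Y-\theta\|^2,
\]
with $\|\cdot\|$ the Euclidean norm. Since $\I$ is convex, the criterion has a nonnegative derivative at $\hat\theta$ in the direction of any $\theta\in\I$; that is,
\begin{equation}\label{eq:proj}
\langle Y-\hat\theta,\hat\theta-\theta\rangle\ge0\qquad\text{for all }\theta\in\I.
\end{equation}
Our proofs use nothing else about $\hat\theta$.

The LSE is {\it adaptive}: although it has no tuning parameter, its risk is nearly parametric whenever $\theta^*$ is close to a nondecreasing vector with few jumps. Guntuboyina and Sen~\cite[Theorem 2.1]{GS18} expressed this as a sharp oracle inequality, valid for all i.i.d.~errors with mean zero and finite variance. Their proof goes through the min-max formula for $\hat\theta$ and Doob's maximal inequality. A later proof by Soloff, Guntuboyina and Pitman~\cite{SGP19}, which improves the constant, goes through greatest convex minorants and a theorem of Sparre Andersen.

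In this paper we replace these tools by one observation. Suppose that a nondecreasing sequence is fitted to a vector whose entries sum to zero. Then the gain from the positive part of the fit is unchanged if the first entry is deleted, and the gain from the negative part is unchanged if the last entry is deleted. For i.i.d.~errors centered at their sample mean, the two shortened vectors have the same distribution. This gives a recursion in the sample size, and the theorem follows by summing it.

The risk bounds are stated, and compared with earlier work, in Section~\ref{sec:risk}. The recursion is described in Section~\ref{sec:rec}, and Section~\ref{sec:open} raises two questions about its scope. Appendix~\ref{sec:proofs} has the proofs; Subsections~\ref{pf:main}--\ref{pf:rec} form the entire proof of the main result.

\section{Adaptive risk bounds in isotonic regression}\label{sec:risk}

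For $p\ge1$ we measure the accuracy of the LSE by
\[
R^{(p)}(\hat\theta,\theta^*):=\frac1n\,\E\|\hat\theta-\theta^*\|_p^p=\frac1n\,\E\sum_{i=1}^n|\hat\theta_i-\theta_i^*|^p,
\]
and we write $R:=R^{(2)}$. The {\it blocks} of $\theta\in\I$ are the maximal intervals of indices on which $\theta$ is constant, and $k(\theta)$ is their number. We put $\bar\eps_j:=(\eps_1+\dots+\eps_j)/j$ and $x_+:=\max(x,0)$.

\subsection{The sharp oracle inequality}

\begin{theorem}\label{thm:main}
Let $\eps_1,\dots,\eps_n$ be i.i.d.~with mean zero and variance $\sigma^2<\infty$. Then, for every $\theta^*\in\R^n$,
\begin{equation}\label{eq:main}
R(\hat\theta,\theta^*)\le\inf_{\theta\in\I}\left[\frac1n\|\theta^*-\theta\|^2+\frac{\sigma^2k(\theta)}{n}\log\frac{en}{k(\theta)}\right].
\end{equation}
\end{theorem}

Theorem 2.1 of~\cite{GS18} has the same hypotheses and has $4\sigma^2$ in place of $\sigma^2$, so it is contained in Theorem~\ref{thm:main}. The factor $4$ was first removed in~\cite{SGP19}. What is new here is the proof.

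\begin{remark}[History]
Chatterjee, Guntuboyina and Sen~\cite{CGS15}, building on Zhang~\cite{Zhang02}, obtained a bound of this form for $\theta^*\in\I$, with a constant larger than one in front of the infimum. Bellec~\cite[Theorem 3.2]{Bellec18} proved~\eqref{eq:main} for Gaussian errors and showed that the constant in its second term cannot be lowered. He used the fact that the statistical dimension of $\I_m$ is the harmonic number $H_m:=1+1/2+\dots+1/m$, which is derived in~\cite{ALMT14} from the theory of finite reflection groups.
\end{remark}

\begin{remark}[Comparison of proofs]
The proofs in~\cite{GS18} and~\cite{SGP19} both begin with Bellec's deterministic reduction to the blocks of $\theta$ \cite[Propositions 2.1 and 3.1]{Bellec18}. So does ours; we rederive the reduction in Subsection~\ref{pf:main}, where it takes two displays and needs no tangent cones. The difficulty lies in the next step, which is to bound the expected squared norm of the isotonic fit to pure noise.

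In~\cite{GS18} each fitted value is bounded, by the min-max formula, in terms of a maximum of averages. The averages are identified as a martingale, Doob's $L^2$ inequality is applied to their positive and negative parts, and the resulting bounds are combined by reversing time. In~\cite{SGP19} the fitted values are identified with the slopes of the greatest convex minorant of a random walk. Their marginal distributions are then obtained from Sparre Andersen's theorem that the last minimizer of the walk is distributed as the number of its nonpositive partial sums. These arguments give information about individual coordinates of the fit, which ours does not. However, \eqref{eq:main} only requires the optimal {\it value} of the least squares problem, and its mean can be computed without describing the optimizer.
\end{remark}

\subsection{Adaptive risk bounds under $\ell_p$-loss}\label{sec:lp}

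The method is not tied to squared error. The following result is not needed for Theorem~\ref{thm:main}; it is proved in Subsection~\ref{pf:lp}.

\begin{theorem}\label{thm:lp}
Let $1\le p<\infty$, and let $\eps_1,\dots,\eps_n$ be i.i.d.~with $\E|\eps_1|^p<\infty$. For $\theta\in\I$ with blocks of lengths $n_1,\dots,n_k$, put
\[
S_p(\theta):=\sum_{i=1}^k\sum_{j=1}^{n_i}\E|\bar\eps_j|^p.
\]
Then, for every $\theta^*\in\R^n$,
\begin{equation}\label{eq:lp}
R^{(p)}(\hat\theta,\theta^*)\le\frac1n\inf_{\theta\in\I}\left(2\|\theta^*-\theta\|_p+S_p(\theta)^{1/p}\right)^p.
\end{equation}
\end{theorem}

Let us see how this gives the $\ell_p$ bounds of~\cite{GS18}. Suppose that the errors are $N(0,\sigma^2)$ and $p\ne2$, and let $C_p$ denote constants depending only on $p$. Then $\E|\bar\eps_j|^p=j^{-p/2}\,\E|\eps_1|^p$. Summing over $j$ and using concavity, we get
\[
\frac{S_p(\theta)}{n}\le C_p\frac{\sigma^p}{n}\sum_{i=1}^kn_i^{(2-p)_+/2}\le C_p\sigma^p\Big(\frac kn\Big)^{\min(p,2)/2}.
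\]
For $\theta^*\in\I$, the choice $\theta=\theta^*$ in~\eqref{eq:lp} is therefore \cite[Theorem 2.2]{GS18}. Next suppose that $\{1,\dots,n\}$ is cut into $k$ intervals, on each of which $\theta^*\in\I$ varies by at most $V$. On each interval let $\theta$ equal the first value of $\theta^*$ there. Then $\theta\in\I$, $k(\theta)\le k$ and $\|\theta^*-\theta\|_p^p\le nV^p$. Hence the risk is at most $C_p\{V^p+\sigma^p(k/n)^{\min(p,2)/2}\}$, which gives \cite[Theorem 2.3]{GS18}.

\begin{remark}
For constant $\theta^*$ the risk equals $S_p(\theta^*)/n$, as shown in~\cite{SGP19}, so~\eqref{eq:lp} is then an equality. For $p=1$, Baraud~\cite{Baraud26} gives an oracle inequality with leading constant $3$ that also covers independent heteroscedastic errors. The perturbation of $\hat\theta$ used in Subsection~\ref{pf:lp} appears, for $p=1$, in the proof of his Theorem 2.
\end{remark}

\section{A recursion in the sample size}\label{sec:rec}

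For $z\in\R^m$ define
\begin{equation}\label{eq:D}
D(z):=\sup_{h\in\I_m}\big\{2\langle z,h\rangle-\|h\|^2\big\}=\|z\|^2-\inf_{h\in\I_m}\|z-h\|^2.
\end{equation}
This is the decrease in the sum of squares achieved by the best nondecreasing fit to $z$. Let $D_+(z)$ and $D_-(z)$ denote the same supremum restricted to $h\ge0$ and to $h\le0$, respectively (inequalities between vectors are coordinatewise). All three functions are continuous and lie between $0$ and $\|z\|^2$. Our first lemma is deterministic.

\begin{lemma}[Splitting and deleting]\label{lem:split}
Let $z\in\R^m$.
\begin{enumerate}
\item[(a)] $D(z)=D_+(z)+D_-(z)$.
\item[(b)] If $m\ge2$ and $z_1+\dots+z_m=0$, then
\[
D_+(z)=D_+(z_2,\dots,z_m)\qquad\text{and}\qquad D_-(z)=D_-(z_1,\dots,z_{m-1}).
\]
\end{enumerate}
\end{lemma}

Applied to the centered errors, it shows that the $m$'th observation adds $\sigma^2/m$ to the mean of $D$.

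\begin{lemma}\label{lem:rec}
If $\eps_1,\dots,\eps_m$ are i.i.d.~with mean zero and variance $\sigma^2$, then
\[
\E D(\eps_1,\dots,\eps_m)=\sigma^2H_m.
\]
\end{lemma}

\begin{remark}[Origin of the argument]
As $D(z)$ is the squared norm of the projection of $z$ onto $\I_m$, the identity in Lemma~\ref{lem:rec} is that of~\cite{SGP19}. Our proof of it is inspired by the proof, due to Dyson and given by Kac~\cite{Kac54}, of the formula for the expected maximum of a random walk. There one removes the first or the last step of the walk according to the sign of its endpoint, and then appeals to symmetry. Here, centering at the sample mean and splitting the fit by sign allow both removals to be made at once, directly in the least squares criterion. To the best of our knowledge this has not been done before. Part (a) of Lemma~\ref{lem:split} reflects the known fact that the nonnegative isotonic fit is the positive part of the isotonic fit; see e.g.,~\cite{NN12}. None of these results is used in the proofs.
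\end{remark}

\begin{remark}[Exchangeable errors]
Independence enters the proof of Lemma~\ref{lem:rec} only in the final variance computation. For exchangeable square-integrable errors the same proof gives $\E D(\eps_1,\dots,\eps_m)=\sum_{j=1}^m\E\bar\eps_j^{\,2}$, the general squared error formula of~\cite{SGP19}.
\end{remark}

\section{Some further questions}\label{sec:open}

{\bf Beyond exchangeable errors.} Inequality~\eqref{eq:main} can fail for independent errors with equal variances but different distributions. For $n=2$ and $\theta^*=0$ one has $2\|\hat\theta\|^2=(\eps_1+\eps_2)^2+(\eps_2-\eps_1)_+^2$. If $-\eps_1$ and $\eps_2$ are independent standardized Bernoulli$(\delta)$ variables, then $\E\|\hat\theta\|^2\to2>\log(2e)$ as $\delta\downarrow0$. We do not know whether an approximate version of the recursion handles such errors with a larger constant.

\medskip
\noindent{\bf Other partial orders.} Part (a) of Lemma~\ref{lem:split} holds on any finite partially ordered set, and part (b) holds if there is a least and a greatest element. In general, however, the two deletions leave different ordered sets, which need not have such elements. It would be interesting to find a substitute for the recursion in multivariate isotonic regression.

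\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
Fix $\theta\in\I$ with blocks $B_1,\dots,B_k$ of lengths $n_1,\dots,n_k$, and let $h:=\hat\theta-\theta$. Inequality~\eqref{eq:proj} says that $\langle\hat\theta-\theta^*,h\rangle\le\langle\eps,h\rangle$. Therefore
\[
\|\hat\theta-\theta^*\|^2-\|\theta-\theta^*\|^2=2\langle\hat\theta-\theta^*,h\rangle-\|h\|^2\le2\langle\eps,h\rangle-\|h\|^2.
\]
On each $B_i$ the vector $h$ is nondecreasing, because $\theta$ is constant there. So the right side is at most $\sum_{i=1}^kD(\eps_{B_i})$, where $\eps_{B_i}$ is the restriction of $\eps$ to $B_i$. By Lemma~\ref{lem:rec}, the bound $H_m\le\log(em)$ and Jensen's inequality,
\[
\E\|\hat\theta-\theta^*\|^2-\|\theta-\theta^*\|^2\le\sigma^2\sum_{i=1}^k\log(en_i)\le\sigma^2k\log\frac{en}{k}.
\]
Divide by $n$ and take the infimum over $\theta$. \qed

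\subsection{Proof of Lemma~\ref{lem:split}}\label{pf:split}
Write $Q(h):=2\langle z,h\rangle-\|h\|^2$.

(a) If $h\in\I_m$, then $\max(h,0)$ and $\min(h,0)$ lie in $\I_m$ and have disjoint supports. Hence $Q(h)=Q(\max(h,0))+Q(\min(h,0))\le D_+(z)+D_-(z)$. Conversely, if $a,b\in\I_m$ and $a\ge0\ge b$, then $a+b\in\I_m$ and $\|a+b\|^2\le\|a\|^2+\|b\|^2$. Hence $Q(a)+Q(b)\le Q(a+b)\le D(z)$.

(b) Let $h\in\I_m$ with $h\ge0$, and subtract $h_1$ from every coordinate. The vector stays nonnegative and nondecreasing, its norm does not increase, and its inner product with $z$ is unchanged because $\sum_iz_i=0$. The supremum defining $D_+(z)$ may thus be restricted to $0=h_1\le h_2\le\dots\le h_m$, and it is then the supremum defining $D_+(z_2,\dots,z_m)$. For $D_-$, subtract $h_m$ instead. \qed

\subsection{Proof of Lemma~\ref{lem:rec}}\label{pf:rec}
For $m=1$ we have $D(\eps_1)=\eps_1^2$. Let $m\ge2$ and put $w_i:=\eps_i-\bar\eps_m$. The $w_i$ sum to zero. Moreover, $(w_2,\dots,w_m)$ has the same distribution as $(w_1,\dots,w_{m-1})$, since permuting the errors changes neither their joint distribution nor $\bar\eps_m$. By Lemma~\ref{lem:split},
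\begin{equation}\label{eq:key}
\E D(w_1,\dots,w_m)=\E D_+(w_2,\dots,w_m)+\E D_-(w_1,\dots,w_{m-1})=\E D(w_1,\dots,w_{m-1}).
\end{equation}
The infimum in~\eqref{eq:D} does not change when the same number is added to every coordinate of $z$. Thus
\[
D(\eps_1,\dots,\eps_l)=D(w_1,\dots,w_l)+\sum_{i=1}^l(\eps_i^2-w_i^2)\qquad\text{for }l=m-1,\,m.
\]
Subtracting these two identities and using~\eqref{eq:key}, we obtain
\[
\E D(\eps_1,\dots,\eps_m)-\E D(\eps_1,\dots,\eps_{m-1})=\E\eps_m^2-\E w_m^2=\sigma^2-\frac{m-1}{m}\sigma^2=\frac{\sigma^2}{m}.
\]
The lemma follows by induction, and the proof of Theorem~\ref{thm:main} is complete. \qed

\subsection{Proof of Theorem~\ref{thm:lp}}\label{pf:lp}
We repeat the argument with the square replaced by the convex conjugate $\psi$ of $u\mapsto|u|^p/p$. For $p>1$ this is $\psi(x)=|x|^q/q$, where $q=p/(p-1)$. For $p=1$ it is $0$ on $[-1,1]$ and $+\infty$ elsewhere. Let $g(u):=\operatorname{sign}(u)|u|^{p-1}$, with $g(0):=0$. Then $g$ is nondecreasing, and
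\begin{equation}\label{eq:young}
\sup_{x\in\R}\{ux-\psi(x)\}=ug(u)-\psi(g(u))=\frac{|u|^p}{p},\qquad\psi(g(u))=\Big(1-\frac1p\Big)|u|^p.
\end{equation}

For a convex function $\rho:\R\to[0,\infty]$ with $\rho(0)=0$ and for $z\in\R^m$, let
\[
D^\rho(z):=\sup_{h\in\I_m}\sum_{i=1}^m\{z_ih_i-\rho(h_i)\},
\]
and define $D^\rho_\pm$ by restricting the sign of $h$ as before. Such a $\rho$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. In particular $\rho(a+b)\le\rho(a)+\rho(b)$ when $a\ge0\ge b$, as $a+b$ lies between $b$ and $a$. Together with $\rho(0)=0$, these are the only properties of the square used in Subsection~\ref{pf:split}. So Lemma~\ref{lem:split} holds for $D^\rho$.

We first prove the analogue of Lemma~\ref{lem:rec}, namely
\begin{equation}\label{eq:recp}
\E D^\psi(\eps_1,\dots,\eps_m)=\frac1p\sum_{j=1}^m\E|\bar\eps_j|^p.
\end{equation}
For $m=1$ this follows from~\eqref{eq:young}. For $m\ge2$ put
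\[
\mu:=\bar\eps_m,\qquad w_i:=\eps_i-\mu,\qquad c:=g(\mu),\qquad\rho(x):=\psi(c+x)-\psi(c)-\mu x.
\]
The function $\rho$ is convex, vanishes at $0$, and is nonnegative by~\eqref{eq:young}. Substituting $h_i=c+x_i$ in the definition of $D^\psi$ gives
\begin{equation}\label{eq:shiftp}
D^\psi(\eps_1,\dots,\eps_l)=D^\rho(w_1,\dots,w_l)+\sum_{i=1}^l\{c\eps_i-\psi(c)\}\qquad\text{for }l=m-1,\,m.
\end{equation}
All terms are integrable, by~\eqref{eq:young}, H\"older's inequality and the bound $0\le D^\psi(z)\le\|z\|_p^p/p$. The random function $\rho$ is determined by $\mu$, and $(\mu,w_2,\dots,w_m)$ has the same distribution as $(\mu,w_1,\dots,w_{m-1})$. Hence~\eqref{eq:key} holds with $D^\rho$ in place of $D$. By symmetry $\E(c\eps_i)$ does not depend on $i\le m$, so it equals $\E(c\mu)$. Subtracting the two identities in~\eqref{eq:shiftp} now yields
\[
\E D^\psi(\eps_1,\dots,\eps_m)-\E D^\psi(\eps_1,\dots,\eps_{m-1})=\E\{c\mu-\psi(c)\}=\frac1p\,\E|\bar\eps_m|^p,
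\]
which proves~\eqref{eq:recp}.

Now fix $\theta\in\I$ with blocks $B_1,\dots,B_k$, and let $u:=\hat\theta-\theta$ and $h_i:=g(u_i)$. The vector $h$ is nonincreasing on each block of $\hat\theta$, so $\hat\theta-th\in\I$ for all sufficiently small $t>0$. Using this vector in~\eqref{eq:proj} gives $\langle Y-\hat\theta,h\rangle\ge0$, and thus
\begin{equation}\label{eq:basicp}
\|u\|_p^p=\langle u,h\rangle\le\langle Y-\theta,h\rangle=\langle\theta^*-\theta,h\rangle+\langle\eps,h\rangle.
\end{equation}
By H\"older's inequality this implies $\|u\|_p\le\|Y-\theta\|_p$, so $A:=(\E\|u\|_p^p)^{1/p}$ is finite. Let $s:=S_p(\theta)^{1/p}$. We claim that
\begin{equation}\label{eq:claim}
A\le\|\theta^*-\theta\|_p+s.
\end{equation}
This is trivial if $A=0$. If $s=0$, then $\eps=0$ almost surely and it follows from $\|u\|_p\le\|Y-\theta\|_p$. Assume then that $A,s>0$. The inequalities of H\"older and Jensen give
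\[
\E\langle\theta^*-\theta,h\rangle\le\|\theta^*-\theta\|_p\,A^{p-1}.
\]
Since $h$ is nondecreasing on each $B_i$, for every $\lambda>0$ we have
\[
\lambda\langle\eps,h\rangle\le\sum_{j=1}^n\psi(h_j)+\sum_{i=1}^kD^\psi(\lambda\eps_{B_i}).
\]
By~\eqref{eq:young}, and by~\eqref{eq:recp} applied to the errors $\lambda\eps_j$, the right side has mean $(1-1/p)A^p+\lambda^ps^p/p$. The choice $\lambda=A/s$ gives $\E\langle\eps,h\rangle\le sA^{p-1}$. Taking expectations in~\eqref{eq:basicp} and dividing by $A^{p-1}$ proves~\eqref{eq:claim}. Finally, Minkowski's inequality gives
\[
\big(\E\|\hat\theta-\theta^*\|_p^p\big)^{1/p}\le A+\|\theta^*-\theta\|_p\le2\|\theta^*-\theta\|_p+s,
\]
and~\eqref{eq:lp} follows. \qed

\begin{thebibliography}{9}

\bibitem{ALMT14}
D.~Amelunxen, M.~Lotz, M.~B. McCoy and J.~A. Tropp.
Living on the edge: phase transitions in convex programs with random data.
{\it Inf. Inference}, 3(3):224--294, 2014.

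\bibitem{Baraud26}
Y.~Baraud.
Isotonic least squares is robust to heteroscedasticity, unimodal least squares is not.
arXiv:2611.17082, 2026.

\bibitem{Bellec18}
P.~C. Bellec.
Sharp oracle inequalities for least squares estimators in shape restricted regression.
{\it Ann. Statist.}, 46(2):745--780, 2018. Numbering as in arXiv:1510.08029.

\bibitem{CGS15}
S.~Chatterjee, A.~Guntuboyina and B.~Sen.
On risk bounds in isotonic and other shape restricted regression problems.
{\it Ann. Statist.}, 43(4):1774--1800, 2015.

\bibitem{GS18}
A.~Guntuboyina and B.~Sen.
Nonparametric shape-restricted regression.
{\it Statist. Sci.}, 33(4):568--594, 2018. Numbering as in arXiv:1709.05707.

\bibitem{Kac54}
M.~Kac.
Toeplitz matrices, translation kernels and a related problem in probability theory.
{\it Duke Math. J.}, 21:501--509, 1954.

\bibitem{NN12}
A.~B. N\'emeth and S.~Z. N\'emeth.
How to project onto the monotone nonnegative cone using pool adjacent violators type algorithms.
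arXiv:1201.2343, 2012.

\bibitem{SGP19}
J.~A. Soloff, A.~Guntuboyina and J.~Pitman.
Distribution-free properties of isotonic regression.
{\it Electron. J. Stat.}, 13(2):3243--3253, 2019. arXiv:1812.04249.

\bibitem{Zhang02}
C.-H. Zhang.
Risk bounds in isotonic regression.
{\it Ann. Statist.}, 30(2):528--555, 2002.

\end{thebibliography}
\end{document}
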